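# The Number of Metastable States of the Large $N$ Spin Glass With Worst Case Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $V$ spins of $N$ components at a fixed inverse temperature $\beta$, coupled by an arbitrary symmetric matrix with spectrum in $[0,1]$. A metastable state is a rotation invariant set of configurations surrounded by a free energy barrier of macroscopic width and of height at least proportional to $V$. For every $\beta>1/2$, and for $N$ between a large constant and a small multiple of $V$, we show that the largest possible number of macroscopically separated metastable states is $\exp\Theta(\min(V,V^2/N^2))$. If $N(N+1)/2>V$, couplings which attain this order can be chosen so that every local minimum of the energy is a ground state. The large $N$ solution always gives $\log Z$ to within $O(V)$. We show that, for $\beta>1/2$ and $N=\lfloor V^\alpha\rfloor$ with fixed $0<\alpha<1$, reducing this error to a small multiple of $V$ is NP-hard.

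## I. Introduction

A vector spin glass becomes much simpler when the number $N$ of spin components is large. Hastings [1] showed that, for any couplings, the $N=\infty$ self-consistency equation has only one admissible solution. He also argued that a system of $V$ spins has no metastable configurations once $N$ exceeds a multiple of $\sqrt V$, and took these facts as evidence against inequivalent thermodynamic states. His paper ends by asking for a way to include $1/N$ corrections, and remarks that uniqueness could fail at finite $N$. Here we determine how badly it can fail.

A configuration is a $V\times N$ matrix $\phi$ whose rows obey $|\phi_i|^2=N$. The energy and Gibbs measure are
$$H(\phi)=\sum_{i,j}H_{ij}\,\phi_i\cdot\phi_j,\qquad d\mu=Z^{-1}e^{-\beta H(\phi)}d\sigma ,$$
where $\sigma$ is the uniform probability measure. We fix the unit of temperature by assuming throughout that $H$ is real and symmetric with $0\le H\le 1$.

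The energy landscape is by now well understood. The bound of [1] on the number of components in the ground state is the Barvinok–Pataki bound [2]. Boumal, Voroninski and Bandeira [3] proved that if $N(N+1)/2>V$, then for Lebesgue almost every $H$ all local minima are ground states. This threshold is essentially sharp [4], and exceptional $H$ do exist [5]. Every local minimum has energy within $O(V)$ of the ground state when $N\ge2$ [6]. For Gaussian couplings, the prediction of [1] that the ground state uses of order $V^{2/5}$ components was recently proved [7].

Less is known about free energy barriers. Bauerschmidt and Bodineau [8] proved a logarithmic Sobolev inequality for $\beta<1/2$. Li and Erdogdu [9] obtain one, under nondegeneracy assumptions, at temperatures which vanish as the system grows. For $N>V$ the Gram matrix of the spins has an explicit log-concave density; see [10], where the formula is credited to Tang, Khoo and Ying. None of these results counts states at a fixed low temperature with $N\ll V$.

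Let us say what we count. The distance between configurations is $|\phi-\phi'|/\sqrt{NV}$, and $A^\epsilon$ is the set of configurations within distance $\epsilon$ of $A$. An *$\epsilon$-metastable state* is a closed, $O(N)$ invariant set $A$ with $\mu(A)>0$ and
$$\mu(A^\epsilon\setminus A)\le e^{-\epsilon V}\mu(A).\tag{1}$$
Let $\mathcal N_\epsilon(H)$ be the largest number of such sets at mutual distance at least $\epsilon$. The whole configuration space qualifies, so $\mathcal N_\epsilon\ge1$.

**Theorem 1.** *For all $\beta,\epsilon>0$ there is a $C$ such that, for $N\ge5$ and every $0\le H\le1$,*
$$\log\mathcal N_\epsilon(H)\le C\min(V,\,V^2/N^2).$$
*If $\beta<1/2$ and $N\ge C$, then $\mathcal N_\epsilon(H)=1$.*

Our main result is that this bound is attained at every $\beta>1/2$.

**Theorem 2.** *For every $\beta>1/2$ there are $\epsilon,c>0$ such that, whenever $1/c\le N\le cV$, some $0\le H\le1$ has*
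$$\log\mathcal N_\epsilon(H)\ge c\min(V,\,V^2/N^2).$$
*If $N(N+1)/2>V$, we may also require that every local minimum of $H(\phi)$ be a ground state.*

So at the scale $N\sim\sqrt V$, where local minima of the energy disappear, the logarithm of the number of states is still extensive. That scale is only the point where it begins to fall.

The same construction addresses the question about $1/N$ corrections. Let $\Phi_\infty$ be the large $N$ value of $\log Z$, given by the convex program (2) below. Its natural scale is $NV$.

**Theorem 3.** *For every $N$ and every $0\le H\le1$, we have $|\log Z-\Phi_\infty|\le C(\beta)V$. For fixed rational $\beta>1/2$ and $0<\alpha<1$, there is a $c>0$ such that it is NP-hard, under Turing reductions, to compute $\log Z$ to within $cV$ for rational $0\le H\le1$ and $N=\lfloor V^\alpha\rfloor$.*

For Ising spins, hardness beyond the same temperature is due to Galanis, Kalavasis and Kandiros [11]. Theorem 3 includes $\alpha>1/2$, where finding the ground state energy is just a semidefinite program. All our examples are designed couplings, and we claim no lower bound for the Gaussian ensemble.

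Section II compares the finite $N$ system with its large $N$ solution, and section III proves Theorem 1. Section IV explains the mechanism behind the examples, which is order by disorder [12]. Section V uses it to make a spin system solve equations in orthogonal matrices. Section VI finds equations with many isolated approximate solutions. Sections VII and VIII finish the proofs of Theorems 2 and 3, and section IX concludes. Two calculations are left to appendices.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_1$ for the trace norm, $\|\cdot\|$ for the operator norm, and $S(\cdot|\cdot)$ for relative entropy. Positive constants $c,C$ may change from line to line. Inside proofs they depend only on $\beta$ unless we say otherwise.

## II. Large $N$ and the Gaussian Measure

The large $N$ solution is
$$\Phi_\infty=N\max\Big\{\tfrac12\log\det G-\beta\,{\rm Tr}\,HG:\ G>0,\ G_{ii}=1\Big\}.\tag{2}$$
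The maximizer satisfies $G^{-1}=2\beta(H+\Lambda)$ with $\Lambda$ diagonal. Up to normalization, this is the self-consistency equation of [1]. Let $\gamma_G$ be the law of a $V\times N$ matrix with independent centered Gaussian columns of covariance $G$, and let $\gamma$ be the standard Gaussian law. We compare $\mu$ and $\gamma_G$ in both directions.

For a set $A$ of configurations, let $\tilde A$ consist of the matrices with rows $x_i=(1+t_i/\sqrt N)\phi_i$, where $\phi\in A$ and $|t_i|\le1/2$. We claim that
$$\gamma_G(\tilde A)\ge e^{-CV-\Phi_\infty}Z\,\mu(A).\tag{3}$$
Under $\gamma$ the lengths and directions of the rows are independent. By Stirling's formula, each length has density at least $c$ on the allowed interval. Also
$$d\gamma_G/d\gamma=(\det G)^{-N/2}e^{-{\rm Tr}\,x^TKx/2},\qquad K=G^{-1}-1 .$$
Since $2\beta\,{\rm Tr}\,\Lambda=V-2\beta\,{\rm Tr}\,HG$, the average of ${\rm Tr}\,x^TKx$ over uniform $t_i$ is
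$${\rm Tr}\,\phi^TK\phi+\tfrac1{12}{\rm Tr}\,K\le2\beta H(\phi)-2\beta N\,{\rm Tr}\,HG+\beta V/6 .$$
Jensen's inequality in the $t_i$ gives (3). Taking $A$ to be everything, we find $\log Z\le\Phi_\infty+CV$.

For the other direction we combine the interpolation used in [1] at zero temperature with Gaussian rounding [13]. For a probability measure $\nu$ on configurations, put
$$\Phi(\nu)=-\beta\,\mathbb E_\nu H-S(\nu|\sigma)=\log Z-S(\nu|\mu).$$
Let $\nu$ be $O(N)$ invariant, with bounded density. Draw independently $\phi\sim\nu$, $y'\sim\gamma_G$, and positive $r_i$ with $Nr_i^2\sim\chi^2_N$. For $0\le\delta\le1$ set
$$y_i=r_i\phi_i,\qquad x=\sqrt{1-\delta^2}\,y+\delta y' .$$
Rescale the rows of $x$ to length $\sqrt N$. Call the result $\hat x$, and its law $\nu_\delta$. We claim that
$$\Phi(\nu_\delta)\ge(1-\delta^2)\Phi(\nu)+\delta^2\Phi_\infty-CV.\tag{4}$$

The Shannon–Stam inequality [14] says that the differential entropy of $x$ is at least the average of those of $y$ and $y'$, with weights $1-\delta^2$ and $\delta^2$. Second moments average exactly, and rescaling the rows cannot increase relative entropy. Hence
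$$S(\nu_\delta|\sigma)\le(1-\delta^2)S(\nu|\sigma)-\delta^2\tfrac N2\log\det G .$$

For the energy, put $z=\hat x-x$ and $a=\mathbb Er_i$, so that $0\le1-a^2\le1/N$. Then
$$\mathbb EH(x)\le(1-\delta^2)\mathbb EH(\phi)+\delta^2N\,{\rm Tr}\,HG+V .$$
By invariance, each $y_i$ and each $x_i$ is a standard Gaussian vector. Thus $\mathbb E|z_i|^2=\mathbb E|y_i-\phi_i|^2\le2$, and $\mathbb EH(z)\le 2V$. Gaussian regression on $x_i$ gives
$$|\mathbb E\,z_i\cdot y_i|\le1,\qquad\mathbb E\,z_i\cdot y'_j=\delta N(a-1)G_{ij}.$$
By symmetry $\mathbb E[z_i\,|\,\phi]=a'\phi_i$ for a constant $a'$, and these bounds give $N|a'|\le3$. Therefore $\mathbb E\,z_i\cdot y_j=aa'\,\mathbb E\,\phi_i\cdot\phi_j$ for $i\ne j$, and the same holds up to $O(1)$ for $i=j$. Since $0\le H(\phi)\le NV$ and $0\le{\rm Tr}\,HG\le V$, the cross term $\mathbb E\,{\rm Tr}\,z^THx$ is $O(V)$. This proves (4).

At $\delta=1$, equation (4) gives $\log Z\ge\Phi_\infty-CV$. This completes the first assertion of Theorem 3, and (3) and (4) become
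$$\gamma_G(\tilde A)\ge e^{-CV}\mu(A),\qquad S(\nu_\delta|\mu)\le(1-\delta^2)S(\nu|\mu)+CV.\tag{5}$$

## III. Maximal Number of Metastable States

We first show that every metastable state has free energy within $O(V)$ of equilibrium. This is a thermal counterpart of the result of [6]. In this section constants may also depend on $\epsilon$.

Let $A$ obey (1), write $\mu(A)=e^{-f}$, and let $\nu$ be $\mu$ conditioned on $A$. For $\delta\le1/2$ we have $|\hat x_i-\phi_i|\le3\delta|y'_i|/r_i$. The moment $\mathbb Er_i^{-4}$ is bounded for $N\ge5$, so Markov's inequality gives $\nu_\delta(A^\epsilon)\ge1-C\delta^4$. Fix $\delta$ so small that this is at least $1-\delta^2/2$.

For any event $B$ we have $S(\nu_\delta|\mu)\ge\nu_\delta(B)\log(1/\mu(B))-\log2$. Since $\mu(A^\epsilon)\le2e^{-f}$, equation (5) yields
$$(1-\delta^2/2)f-2\log2\le(1-\delta^2)f+CV .$$
Hence $\mu(A)\ge e^{-CV}$. The states we count are disjoint, so $\log\mathcal N_\epsilon\le CV$.

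Now let $A_1,A_2,\dots$ be states at mutual distance at least $\epsilon$. By (5), $\gamma_G(\tilde A_j)\ge e^{-bV}$ for a constant $b$. Rescaling rows to length $\sqrt N$ is 2-Lipschitz on these sets, so the $\tilde A_j$ are at Euclidean distance at least $\epsilon\sqrt{NV}/2$.

Put $t=\epsilon^2N/(64b)$. Split $x=(y,z)$, where $y$ is the part along eigenvectors of $G$ with eigenvalue above $t$. Since ${\rm Tr}\,G=V$, there are $n_0\le V/t$ such eigenvectors. The two parts are independent under $\gamma_G$. So for each $j$ there is a $y_j$ over which the section of $\tilde A_j$ has probability at least $e^{-bV}$. We have $|y_j|\le2\sqrt{NV}$. By $O(N)$ invariance we may take $y_j$ to vanish outside its first $\min(n_0,N)$ columns.

Two sets at distance $D$ have standard Gaussian measures whose product is at most $e^{-D^2/4}$ [15]. The covariance of $z$ is at most $t$, so any two of our sections come within squared distance $8bVt=\epsilon^2NV/8$. It follows that $|y_j-y_k|\ge\epsilon\sqrt{NV}/3$ for $j\neq k$. These points lie in a space of dimension at most $n_0^2$, and comparing volumes gives
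$$\mathcal N_\epsilon\le(1+12/\epsilon)^{n_0^2}\le e^{CV^2/N^2}.$$

Finally, $(G^{-1})_{ii}\ge1/G_{ii}=1$ implies $G^{-1}\ge2\beta\Lambda\ge1-2\beta$. If $\beta<1/2$ and $N$ is large, then $n_0=0$. This proves Theorem 1.

## IV. A Simple Example

This section is motivation only. Take a few unit vectors $u_a\in\mathbb R^N$, with Gram matrix $M$, and add a unit vector $v$ with energy $Ns^2\sum_a(u_a\cdot v)^2$. We call $v$ a probe. Its minimum energy is zero whatever the $u_a$ are, so it has no effect at zero temperature.

Integrating over $v$, however, gives approximately $\det(1+2s^2M)^{-1/2}$. For large $s$ this behaves as $s^{-{\rm rank}\,M}$. Each $u_a$ has entropy of order $N$, so a large multiple of $N$ probes will drive the $u_a$ toward low rank.

The energy can impose linear conditions on $M$, and the probes add a rank condition, which is not convex. Each $u_a$ costs of order $N$ sites, so we can afford about $V/N$ of them. Their Gram matrix then has of order $\min(V,V^2/N^2)$ free parameters.

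## V. Spin Systems That Solve Matrix Equations

We now make this mechanism precise, using quadratic couplings of bounded norm.

A *circuit* has $g$ gates. Each gate has three slots, to be filled by matrices in $O(d)$ with $X_{13}=X_{12}X_{23}$. A *wire* requires a slot to equal either a slot of another gate or a given orthogonal matrix. Each slot is in at most two wires. A *solution* satisfies all gates and wires.

We represent the circuit by $n=3gd$ vectors in $\mathbb R^N$, called *hubs*, which are the rows of a matrix $m$. Each gate owns three blocks $F_1,F_2,F_3$ of $d$ rows, and we read its slots as $X_{ij}=F_iF_j^T$. Put
$${\rm err}(m)=\frac1n\sum_{\rm wires}|X-X'|^2,$$
where $X,X'$ are the two ends of the wire.

Call $m$ *framed* if, in each gate, the three blocks are orthonormal bases of one subspace. The slots are then orthogonal matrices satisfying the gate equations. Let $\mathcal S_\eta$ be the set of matrices within Euclidean distance $\eta\sqrt n$ of some framed $m$ with ${\rm err}(m)\le\eta^2$. We call such an $m$ a *witness*.

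**Proposition 4.** *Fix $\beta>1/2$. There is a $C_0=C_0(\beta)$ such that the following holds for all $\eta,b>0$ and all integers $s\ge s_0(\beta,\eta,b)$. Take a circuit which has a solution, put $Q=sNn$, and suppose $N\ge s^3d$ and $V\ge5s^2Q$. Then there are an orthogonal projector $H_0$ on $\mathbb R^V$, with Gibbs measure $\mu_0$, and an $n\times V$ matrix $\mathcal R$ with $\|\mathcal R\|^2\le C_0n/(s^2NQ)$, such that:*

*(i) $\mu_0(\mathcal R\phi\notin\mathcal S_\eta)\le e^{-bQ}$;*

*(ii) every solution is represented by a framed $m^0$ with $\mu_0(|\mathcal R\phi-m^0|\le\eta\sqrt n)\ge e^{-C_0Q}$.*

The proof has four parts: the couplings, the lengths of the fields, their directions, and the combination of these. No constant $c,C$ in it depends on $s,\eta,b$ or the circuit, and $s$ is always taken large.

### A. The couplings

We first list linear forms in the hubs, called *tests*, keeping any repetitions.

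1. For distinct hubs $a,a'$ in one block, take $(m_a+m_{a'})/\sqrt2$.
2. For each entry of a wire which asks that $m_a\cdot m_{a'}$ equal a constant $x$, take $(m_a\pm m_{a'})/\sqrt{2+2|x|}$, with the sign of $x$ (either sign if $x=0$).
3. For each entry of a wire which asks that $m_a\cdot m_{a'}=m_e\cdot m_{e'}$, take $(m_a+m_{a'}+m_e-m_{e'})/2$. Take also the four forms $(m_i+m_j)/\sqrt2$ with $i\in\{a,a'\}$ and $j\in\{e,e'\}$.

Each hub occurs in at most $Cd$ tests. For hubs $u$ of unit length, put $D(u)=\sum_{{\rm tests}\ \ell}(|\ell(u)|^2-1)^2$. Expanding the squares shows that
$$\sum_{\rm blocks}|FF^T-1|^2+n\,{\rm err}(u)\le CD(u).\tag{6}$$

Conversely, every solution has a framed representative $m^0$ with $D(m^0)=0$. Each gate is wired to at most six others, so we can color the gates with seven colors, wired gates being colored differently. Give the colors mutually orthogonal $d$-dimensional subspaces. In each gate let $F_1$ be an orthonormal basis of its subspace, and set $F_2=X_{12}^TF_1$ and $F_3=X_{13}^TF_1$.

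Next give each gate $L=sN$ further vectors $\xi_l$, the probes. There are exactly $Q$ pairs consisting of a hub and a probe of the same gate. For each pair take the four forms
$$m_a,\qquad\xi_l,\qquad(m_a+\xi_l)/\sqrt2,\qquad(m_a-\xi_l)/\sqrt2 .$$
Assign each of these forms, and each test, to $s^2$ sites. This uses at most $5s^2Q$ sites, and the others get the zero form. The forms $\ell_i$ define an injective linear map $\mathbb R^{n+gL}\to\mathbb R^V$. Let $P$ project onto its range, and set $H_0=1-P$.

Introduce a Hubbard–Stratonovich field $h=Ph$, with joint density proportional to $e^{-\beta|h-\phi|^2}$. The marginal of $\phi$ is $\mu_0$. Given $\phi$, the field is $P\phi$ plus Gaussian noise of variance $1/(2\beta)$ in the range of $P$. Appendix A shows that integrating out one spin gives
$$\int e^{-\beta|h_i-\phi_i|^2}d\sigma\ \propto\ e^{-Nw(|h_i|^2/R^2-1)} .$$
Here $cN\le R^2\le4N$, and $w$ is convex with
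$$c\,\theta(x)\le w(x)\le C\theta(x),\qquad\theta(x)=\min(x^2,|x|).\tag{7}$$

Write $h_i=R\,\ell_i(m,\xi)$, and use polar coordinates $m_a=r_au_a$ and $\xi_l=r_lv_l$. The values of $w$ for the four forms of a pair add up to
$$w(r_a^2-1)+w(r_l^2-1)+2w\big(\tfrac12(r_a^2+r_l^2)-1\big)+\Delta_{al},\tag{8}$$
which defines $\Delta_{al}$. Appendix A also shows that
$$0\le\Delta_{al}\le Cr_l^2(u_a\cdot v_l)^2,\qquad\Delta_{al}\ge c(u_a\cdot v_l)^2\ \text{ if }r_a,r_l\in[\tfrac12,2].\tag{9}$$

Let $E(r)$ be the sum over pairs of the first three terms in (8). Let $\pi$ be the probability measure proportional to $e^{-Ns^2E(r)}\prod r^{N-1}dr$. With $du$ and $dv$ denoting uniform probability measures, the law of $(r,u)$ is proportional to $\Psi_r(u)\,d\pi\,du$, where
$$\Psi_r(u)=e^{-Ns^2\sum_{\rm tests}w(|\ell(m)|^2-1)}\prod_l\int e^{-Ns^2\sum_a\Delta_{al}}dv_l\ \le1 .$$
The radial free energy is absorbed into $\pi$, and we will not need its precise value.

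### B. Radial sector

By (7) and convexity, $E(r)$ is within constant factors of
$$\Theta(r)=\sum_{\rm pairs}\big[\theta(r_a^2-1)+\theta(r_l^2-1)\big].$$
Call $r$ *good* if $\Theta(r)\le Q/(sd)$.

There are $n+gL\le Q/d$ radii. Restricting each to $[1,1+1/(sN)]$ shows that the integral normalizing $\pi$ is at least $e^{-CNQ/d}$. The same integral with $E/2$ in place of $E$ is at most $e^{CNQ/d}$, because $\int r^{N-1}e^{-cN\theta(r^2-1)}dr\le e^{CN}$. Hence
$$\pi(r\text{ is not good})\le e^{-(cs-C)NQ/d}\le e^{-sQ}.\tag{10}$$

For good $r$ we have
$$\sum_a\theta(r_a^2-1)\le\frac n{sd},\qquad\sum_l\theta(r_l^2-1)\le\frac{gL}{sd}.\tag{11}$$
In particular $|m-u|^2\le n/s$ and $\sum_lr_l^2\le3gL$.

For a test $\ell$, the difference $|\ell(m)|^2-|\ell(u)|^2$ is bounded by $C\sum|r_a^2-1|$, summed over its hubs. Also $|\ell(u)|$ is bounded, and $\theta(x+y)\le4\theta(x)+4\theta(y)$. So (7) and (11) give, for good $r$,
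$$csQ\frac{D(u)}n-CQ\le Ns^2\sum_{\rm tests}w(|\ell(m)|^2-1)\le CsQ\frac{D(u)}n+CQ.\tag{12}$$

### C. Angular sector

Fix a good $r$, and put $\Omega=s^{-dgL}=s^{-Q/3}$. If $v$ is a uniform unit vector, any $j\le N/4$ orthonormal coordinates of $\sqrt Nv$ have density
$$c_{N,j}\,(1-|x|^2/N)_+^{(N-j-2)/2},\qquad c^j\le c_{N,j}\le C^j.\tag{13}$$

We begin with upper bounds on $\Psi_r$. Let $M$ be the Gram matrix of the $3d$ vectors $u_a$ of one gate. For $j=3d$ the density (13) is at most $C^de^{-|x|^2/4}$. Suppose a probe and all hubs of its gate have radii in $[1/2,2]$. Then (9) and a Gaussian integral bound its factor in $\Psi_r$ by $C^d\det(1+s^2M)^{-1/2}$.

By (11), at most $8gL/s$ probes fail this condition. Their factors are at most 1, and $\det(1+s^2M)\le(1+s^2)^{3d}$. Using the same bound for them therefore costs at most $e^{CQ}$ in total. With (12),
$$\Psi_r(u)\le\exp\Big(CQ-csQ\frac{D(u)}n-\frac L2\,\mathcal L(u)\Big),\qquad\mathcal L(u)=\sum_{\rm gates}\log\det(1+s^2M).\tag{14}$$

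By (6), all but $CD$ of the $gd$ eigenvalues of the matrices $F_1F_1^T$ are at least $1/2$. Interlacing gives $\mathcal L\ge(gd-CD)\log(s^2/2)$. Since $L=Q/n$ and $s$ is large, we get for every $u$
$$\Psi_r(u)\le\Omega\exp\big(CQ-csQD(u)/n\big).\tag{15}$$

Appendix B supplies a $\delta=\delta(\eta)>0$ such that, for large $s$,
$$D(u)\le\delta^3n\ \text{ and }\ \mathcal L(u)\le2(1+\delta)gd\log s\quad\Longrightarrow\quad u\in\mathcal S_{\eta/2}.\tag{16}$$
If the first condition fails we use (15), and if the second fails we use (14). Thus
$$\Psi_r(u)\le\Omega\,e^{CQ}s^{-\delta Q/3}\qquad\text{for }u\notin\mathcal S_{\eta/2}.\tag{17}$$

For a lower bound, fix a solution and take $m^0$ as in subsection A. Restrict $u$ to the caps $|u_a-m^0_a|\le1/s$. Their joint measure is at least $(3s)^{-Nn}\ge e^{-Q}$, by the usual covering bound for the sphere.

For independent uniform points of these caps, the part of $u_a$ orthogonal to $m_a^0$ is isotropic and has length at most $1/s$. Hence, for $a\ne a'$,
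$$\mathbb E(u_a\cdot u_{a'}-m^0_a\cdot m^0_{a'})^2\le Cs^{-2}\big[(m^0_a\cdot m^0_{a'})^2+1/N\big].$$
Hubs of wired gates are orthogonal in $m^0$. A pair within one gate occurs in at most two tests, and the squared inner products within a gate sum to $9d$. There are at most $Cdn$ tests, so $\mathbb ED\le Cn/s^2$. On at least half of the product of caps, the test factor in $\Psi_r$ is therefore at least $e^{-CQ}$, by (12).

Now consider a probe. Let $\Pi$ project onto the $d$-dimensional subspace of its gate in $m^0$. By (13), the event $|\Pi v|^2\le d/(Ns^2)$ has probability at least $(c/s)^d$. Conditioned on it, $\mathbb E\,vv^T\le2/N$ by rotational symmetry. Since
$$\sum_a(u_a\cdot v)^2\le6|\Pi v|^2+2\sum_a\big((u_a-m_a^0)\cdot v\big)^2,$$
the left side has conditional mean at most $18d/(Ns^2)$. By (9) and Jensen's inequality, the factor of this probe is at least $(c/s)^de^{-Cdr_l^2}$. Multiplying over the probes gives
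$$\int_{\rm caps}\Psi_r(u)\,du\ge\Omega\,e^{-CQ}.\tag{18}$$

### D. Results

By (10), (15) and (18), the normalization $\int\Psi_r\,d\pi\,du$ lies between $\Omega e^{-CQ}$ and $\Omega e^{CQ}$. By (10) and (17), the probability that $r$ is not good or $u\notin\mathcal S_{\eta/2}$ is at most
$$e^{CQ}\big(s^{Q/3}e^{-sQ}+s^{-\delta Q/3}\big).$$
The probability that $r$ is good and $u$ lies in the caps around a given $m^0$ is at least $e^{-CQ}$.

It remains to return to the spins. Let $(\mathcal R\phi)_a$ be the average of $(P\phi)_i/R$ over the $s^2L$ sites with form $m_a$. Then $\mathcal Rh=m$, and
$$\|\mathcal R\|^2\le\frac1{R^2s^2L}\le\frac{Cn}{s^2NQ}.$$
The variable $|\mathcal R\phi-m|^2$ is stochastically dominated by $\|\mathcal R\|^2\chi^2_{nN}/(2\beta)$. It exceeds $n/s$ with probability at most $2^{nN/2}e^{-csNQ}\le e^{-sQ}$. Otherwise $|\mathcal R\phi-u|\le2\sqrt{n/s}$ for good $r$. For large $s$, both parts of Proposition 4 follow.

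## VI. Equations With Many Isolated Approximate Solutions

We need a map of orthogonal matrices which stretches short distances by a large factor, while its target has only a fixed multiple of the dimension. We use long random products. The idea borrows from expander codes and from Hastings' random quantum expanders [16].

For tuples of $d\times d$ matrices, let $\langle U,U'\rangle$ be the average over the tuple of ${\rm Tr}(U_iU_i'^T)/d$, and let $\|U\|_2$ be the associated norm. Let $\|U\|_1$ be the average of $|U_i|_1/d$. Let ${\rm sep}(U,U')$ be the minimum of $\|U-U'\|_2$ over all sign changes $U'_i\to\pm U_i'$.

Let $T$ be large and even. Take a $T$-regular multigraph on $p$ vertices whose nontrivial adjacency eigenvalues have modulus at most $2\sqrt T$. One exists trivially for $p=1$, and for all $p\ge p_0(T)$ by Friedman's theorem [17]. For each vertex, with neighbors $i_1,\dots,i_T$, form $q$ words
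$$J_1U_{i_1}J_2U_{i_2}\cdots J_TU_{i_T},$$
each with its own matrices $J_t\in SO(d)$. This defines a map $W:O(d)^p\to O(d)^{qp}$. Put $\rho=T^{-1/2}$ and $\kappa=1/2000$.

**Lemma 5.** *There are absolute constants $q,T$ such that the following holds for $d\ge3$ and for $p=1$ or $p\ge p_0$. One can choose the $J_t$, a target $B\in O(d)^{qp}$, and at least $e^{pd^2}$ centers $U^0$ of mutual separation at least $10\rho$, so that $e(U)=\frac12\|W(U)-B\|_2^2$ obeys, for each center,*
$$e(U^0)\le\kappa,\qquad e(U)\ge5\kappa\ \text{ whenever }\ \rho\le{\rm sep}(U,U^0)\le4\rho .$$

To prove this, choose all the $J_t$ independently from Haar measure, and fix $U,U'$. One word at $U$, multiplied by the transpose of that word at $U'$, equals
$$\prod_{t=1}^TO_tE_tO_t^T,\qquad E_t=U_{i_t}U_{i_t}'^T,\qquad O_t=J_1U'_{i_1}\cdots J_{t-1}U'_{i_{t-1}}J_t.\tag{19}$$
The $O_t$ are independent, and each is uniform on one component of $O(d)$. So (19) has mean $\prod_t\tau_{i_t}$ times the identity, where $\tau_i={\rm Tr}(U_iU_i'^T)/d$. From $1-\prod\tau\le\sum(1-\tau)$ we get
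$$\mathbb E\|W(U)-W(U')\|_1\le\sqrt T\,\|U-U'\|_2.\tag{20}$$

Suppose that ${\rm sep}(U,U')\ge\rho$. For each vertex put $x=\sum_t(1-|\tau_{i_t}|)$. Its mean over vertices is $\bar x=T\,{\rm sep}^2/2\ge1/2$, and the eigenvalue bound makes its variance at most $4\bar x$. By the Paley–Zygmund inequality, $x\ge1/4$ on at least $1/36$ of the vertices. Since $\prod\tau\le e^{-x}$,
$$\mathbb E\langle W(U),W(U')\rangle\le1-\frac{1-e^{-1/4}}{36}\le1-8\kappa.\tag{21}$$

Next we bound fluctuations, for arbitrary $U,U'$. Changing $O_t$ to $O_t'$ changes (19) in trace norm by at most $2\min_\pm|E_t\pm1|\,|O_t-O'_t|$. Thus $\langle W(U),W(U')\rangle$ and $\|W(U)-W(U')\|_1$, as functions of all the $O_t$, have Euclidean Lipschitz constant at most $2\sqrt T\,{\rm sep}(U,U')/\sqrt{qpd}$.

On a product of components of $O(d)$, a 1-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-(d-2)t^2/24}$ [18]. Each of our two quantities therefore satisfies
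$$\Pr\big(\text{it exceeds its mean by more than }t\sqrt T\,{\rm sep}(U,U')\big)\le e^{-cqpd^2t^2}.\tag{22}$$

Fix $U^0$, and put $Y(U)=\langle W(U),W(U^0)\rangle$. The shell $\rho\le{\rm sep}(U,U^0)\le4\rho$ lies in $2^p$ balls of radius $4\rho$. For $j\ge1$ it has a $2^{-j}\rho$-net in $\|\cdot\|_2$ with at most $e^{Cjpd^2}$ points. Fix $j_0$ with $\sum_{j\ge j_0}(1+j)2^{-j}\le\kappa$. By (20)–(22) and a union bound, a sufficiently large $q$, *independent of $T$*, makes both of the following hold with probability at least $1/2$:

- $Y\le1-7\kappa$ on net $j_0$.
- For all $j\ge j_0$, each point $U$ of net $j+1$ and its nearest point $U'$ in net $j$ satisfy $\|W(U)-W(U')\|_1\le(1+j)2^{-j}$.

Since $|Y(U)-Y(U')|\le\|W(U)-W(U')\|_1$, continuity then gives $Y\le1-6\kappa$ on the whole shell. In this case call $U^0$ *isolated*.

A maximal $10\rho$-separated set has at least $(c\sqrt T)^{pd^2/9}$ points. To see this, put $d'=\lfloor d/2\rfloor\ge d/3$. Every $d'\times d'$ contraction is the corner of a matrix in $O(d)$. A matrix with independent entries uniform in $[-c/\sqrt d,c/\sqrt d]$ is a contraction with probability at least $1/2$, so the $p$-tuples of contractions have volume at least $(c/\sqrt d)^{pd'^2}$. They are covered by $2^p$ balls for each point of our set, each ball having volume at most $(C\rho/\sqrt d)^{pd'^2}$. The count follows.

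For some choice of the $J_t$, at least half of these points are isolated. The target $O(d)^{qp}$ is covered by $(3/\kappa)^{qpd^2}$ balls of radius $\kappa$ centered in it, a number independent of $T$. For $T$ large, one ball therefore contains the images of at least $e^{pd^2}$ isolated points. Take these as the centers, and let $B$ be the center of the ball. Then $e(U)=1-\langle W(U),B\rangle$ differs from $1-Y(U)$ by at most $\kappa$. This proves Lemma 5.

## VII. Systems Saturating the Bound

We will turn $e(U)$ into a weak coupling. Given $\beta>1/2$, apply Proposition 4 at $\beta_0=(\beta+1/2)/2$. Let $K(m)={\rm Tr}\,m^TKm$ be a quadratic form with $0\le K(m)\le C|m|^2/n$, and define
$$\beta H(\phi)=\beta_0H_0(\phi)+bQ\,K(\mathcal R\phi).\tag{23}$$
The matrix of the last term has norm at most $Cb/(s^2N)$. So $0\le H\le1$ for large $s$, and $d\mu\propto e^{-bQK(\mathcal R\phi)}d\mu_0$.

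Compute each word of Lemma 5 from left to right, using $2T-1$ gates. Wire each partial product into the next gate, wire in the constants $J_t$, and join the $qT$ slots holding each $U_i$ in a chain. Solutions correspond to $U\in O(d)^p$, and $n=3(2T-1)qpd$. For framed $m$, let $U(m)$ be read from the first slot of each chain. Take
$$K(m)=\frac1{2qpd}\sum_{{\rm words}\ j}|F_1-B_jF_3|^2,$$
where the blocks belong to the last gate of word $j$.

For framed $m$ each summand equals $|X_{13}-B_j|^2$. If also ${\rm err}(m)\le\eta^2$, telescoping the products shows that these outputs are within $C\eta$ of $W(U(m))$ in $\|\cdot\|_2$. Here we use that $q$ and $T$ are constants. We can therefore fix $\eta$ small enough for two properties to hold:

- If $m$ is a witness for $\mathcal R\phi$, then $|K(\mathcal R\phi)-e(U(m))|\le\kappa$.
- If $m,m'$ are framed and $|m-m'|\le3\eta\sqrt n$, then $\|U(m)-U(m')\|_2\le\rho$.

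Next fix $b=(C_0+1)/\kappa$, and then $s$. From now on constants may depend on these choices, which depend only on $\beta$. Put
$$\zeta=\frac V{30qTs^3N},\qquad d=\big\lfloor\min(\zeta,N/s^3)\big\rfloor .$$
Take $p=\lfloor\zeta/d\rfloor$ if this is at least $p_0$, and $p=1$ otherwise. In the range of Theorem 2 we have $d\ge3$ and $c\zeta\le pd\le\zeta$. Consequently
$$5s^2Q\le V\le CQ,\qquad pd^2\ge c\min(V,V^2/N^2).$$
By the bound on $\|\mathcal R\|$, we can fix $\epsilon>0$ such that configurations within distance $\epsilon$ have $|\mathcal R\phi-\mathcal R\phi'|\le\eta\sqrt n$, and such that $2\epsilon V\le Q$.

For each center $U^0$, let $A$ be the set of $\phi$ for which $\mathcal R\phi$ has a witness $m$ with ${\rm sep}(U(m),U^0)\le2\rho$. This set is closed and $O(N)$ invariant. Two such sets cannot come within distance $\epsilon$, since their centers would then have separation at most $5\rho$.

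Take $\phi\in A^\epsilon\setminus A$. Either $\mathcal R\phi\notin\mathcal S_\eta$, or it has a witness with $2\rho<{\rm sep}(U(m),U^0)\le3\rho$. In the second case $K(\mathcal R\phi)\ge4\kappa$. On the other hand, $A$ contains the event in Proposition 4(ii) for the solution $U^0$, and there $K(\mathcal R\phi)\le2\kappa$. Thus
$$\frac{\mu(A^\epsilon\setminus A)}{\mu(A)}\le\frac{e^{-bQ}+e^{-4\kappa bQ}}{e^{-C_0Q-2\kappa bQ}}\le e^{-Q}\le e^{-2\epsilon V}.$$
We have found at least $e^{pd^2}$ metastable states.

Changing $H$ by at most $\epsilon/(2\beta N)$ in operator norm multiplies this ratio by at most $e^{\epsilon V}$. So (1) holds for a nonempty open set of matrices $0<H<1$. If $N(N+1)/2>V$, then by [3] almost every one of them has only ground states as local minima. This completes the proof of Theorem 2.

## VIII. Hardness of the $1/N$ Correction

We now take $d=1$, so that the slots hold signs. For a cubic graph, let $K_*$ be the least fraction of edges left uncut by a bipartition. There is a constant $\delta_0>0$ such that computing $K_*$ to within $\delta_0$ is NP-hard [19].

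Give each of the $g$ edges a gate, with $X_{12}$ and $X_{23}$ the signs of its endpoints. Join the three slots of each vertex in a chain, and take
$$K(m)=\frac1{4g}\sum_{\rm gates}|F_1+F_3|^2 .$$
On a solution, this is the fraction of uncut edges. A witness violates at most $\eta^2n/4$ wires, and each violation affects at most three edges. So $K\ge K_*-C\eta$ on $\mathcal S_\eta$. Within $\eta\sqrt n$ of a framed optimal solution, $K\le K_*+C\eta$.

Let $Z$ belong to the matrix $H$ of (23), and $Z_0$ to $(\beta_0/\beta)H_0$, both at inverse temperature $\beta$. Since $Z/Z_0=\int e^{-bQK(\mathcal R\phi)}d\mu_0$, Proposition 4 gives
$$\Big|\frac{\log Z_0-\log Z}{bQ}-K_*\Big|\le C\eta+\frac{C_0+1}b .$$
Choose $\eta$ and an integer $b$ to make the right side at most $\delta_0/2$, and then fix $s$.

Take $V=\lceil(15s^3g)^{1/(1-\alpha)}\rceil$ and $N=\lfloor V^\alpha\rfloor$. For large $g$ we have $N\ge s^3$ and $5s^2Q\le V\le20s^2Q$. Estimates of $\log Z$ and $\log Z_0$ to within $cV$, for a small constant $c$, therefore determine $K_*$ to within $\delta_0$.

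Both matrices can be computed to inverse polynomial accuracy in polynomial time. This needs only linear algebra and the number $R$, which is found by bisection from the Bessel series of Appendix A. Replace them by rational matrices between $0$ and $1$, within $V^{-3}$ in norm. Each logarithm changes by $o(1)$. This completes the proof of Theorem 3.

## IX. Conclusion

For worst case couplings at fixed $\beta>1/2$, and $1/c\le N\le cV$, the logarithm of the number of metastable states has order $\min(V,V^2/N^2)$. All of these states have the same free energy to leading order in $N$, which is consistent with the uniqueness of the large $N$ solution. They are created by the next order, which in general cannot be computed efficiently unless P = NP.

We have not determined the constants, treated $\beta=1/2$, or given examples for small $N$. Our upper bound counts barriers of macroscopic width, and does not count all slow modes of a dynamics. For Gaussian couplings, the proposal of [1] that replica symmetry breaking requires $N$ below $V^{2/5}$ is not decided here. Theorem 2 shows that the absence of local minima is not enough to exclude thermal metastability.

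## Appendix A: The Single Site Weight

Let $j_k$ be the positive zeros of the Bessel function of order $N/2-1$. We use the following classical facts [20]. For a unit vector $e$, the spherical average of $e^{z\,e\cdot v}$ is $\prod_k(1+z^2/j_k^2)$. Moreover
$$j_1>\frac N2-1,\qquad\sum_kj_k^{-2}=\frac1{2N},\qquad\sum_kj_k^{-4}=\frac1{2N^2(N+2)} .$$
For $|h_i|^2=Nt$, the single site integral is therefore $e^{N(f(t)-\beta t-\beta)}$, where
$$f(t)=\frac1N\sum_k\log(1+t/z_k),\qquad z_k=\frac{j_k^2}{4\beta^2N^2}\ge c .$$
Here $N\ge4$. The two sums give $f'(0)=2\beta^2$ and $-f''(0)=8\beta^4N/(N+2)$. Comparing term by term,
$$0\le f'(t)\le2\beta^2,\qquad\frac c{(1+t)^2}\le-f''(t)\le\frac C{1+t}.$$

Bounding the integrand gives $f(t)\le2\beta\sqrt t$. Since $\beta>1/2$, we have $f'(0)>\beta$. So $f(t)-\beta t$ has a unique maximum at some $t_*\in[c,4]$.

Put $R^2=Nt_*$, and let $w(x)$ be the amount by which $f(t)-\beta t$ falls below its maximum at $t=t_*(1+x)$. Then $w(0)=w'(0)=0$, $|w'|\le C$, and $c(2+x)^{-2}\le w''(x)\le C/(2+x)$ for $x\ge-1$. This gives (7).

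For (9), put $t=(r_a^2+r_l^2)/2$ and $y=|m_a\cdot\xi_l|\le t$. Then
$$\Delta_{al}=\int_{-y}^{y}(y-|z|)\,w''(t-1+z)\,dz .$$
For radii at most 2 this is at least $cy^2$. For all radii, the inequality $(y-|z|)/(t-|z|)\le y/t$ gives $\Delta_{al}\le Cy^2/t\le Cr_l^2(u_a\cdot v_l)^2$.

## Appendix B: Rounding to a Framed Configuration

We prove (16). Replace each block $F_i$ of $u$ by a polar factor $O_i$ with orthonormal rows. Then $|F_i-O_i|\le|F_iF_i^T-1|$, so by (6) the total squared change is at most $C\delta^3n$. In each gate, stack the three blocks to form $3d\times N$ matrices $F$ and $O$.

A singular value of $F$ above $\delta$ contributes at least $2\log(\delta s)$ to $\mathcal L$. For large $s$, there are thus at most $(1+2\delta)gd$ of them over all gates. The vector of singular values is 1-Lipschitz in the Frobenius norm, so at most $gd+C\delta n$ singular values of the matrices $O$ exceed $2\delta$.

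The first $d$ singular values of each $O$ are at least 1, and none exceeds $\sqrt3$. Hence the squares of the remaining ones, over all gates, sum to at most $C\delta n$.

In each gate, let $\Pi$ project onto the first $d$ right singular vectors of $O$. We have shown that $\sum|O_i(1-\Pi)|^2\le C\delta n$. Let $F_i'$ be a polar factor of $O_i\Pi$ whose rows form an orthonormal basis of the range of $\Pi$. If $\sigma_j\le1$ are the singular values of $O_i\Pi$, then
$$|O_i-F_i'|^2=2\sum_j(1-\sigma_j)\le2\sum_j(1-\sigma_j^2)=2|O_i(1-\Pi)|^2 .$$
The $F_i'$ therefore form a framed $m'$ with $|u-m'|^2\le C\delta n$.

It remains to check the wires. Every block has Frobenius norm $\sqrt d$, so
$$|F_iF_j^T-F_i'F_j'^T|_1\le\sqrt d\,\big(|F_i-F_i'|+|F_j-F_j'|\big).$$
By this bound, (6) and the Cauchy–Schwarz inequality, the trace norms of the wire errors of $m'$ sum to at most $C\sqrt\delta\,n$. For orthogonal matrices $|X-X'|^2\le2|X-X'|_1$, so ${\rm err}(m')\le C\sqrt\delta$. Taking $\delta$ small in terms of $\eta$ gives $u\in\mathcal S_{\eta/2}$.

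## References

[1] M. B. Hastings, J. Stat. Phys. **99**, 171 (2000); cond-mat/9906186.

[2] A. Barvinok, Discrete Comput. Geom. **13**, 189 (1995); G. Pataki, Math. Oper. Res. **23**, 339 (1998).

[3] N. Boumal, V. Voroninski and A. S. Bandeira, Comm. Pure Appl. Math. **73**, 581 (2020).

[4] I. Waldspurger and A. Waters, SIAM J. Optim. **30**, 2577 (2020).

[5] L. O'Carroll, V. Srinivas and A. Vijayaraghavan, "The Burer–Monteiro SDP method can fail even above the Barvinok–Pataki bound," NeurIPS (2022).

[6] S. Mei, T. Misiakiewicz, A. Montanari and R. I. Oliveira, "Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality," COLT (2017).

[7] H. Esfandiari and M. Hajiaghayi, "Optimal rank and stability of random semidefinite programs," arXiv:2612.48601.

[8] R. Bauerschmidt and T. Bodineau, J. Funct. Anal. **276**, 2582 (2019).

[9] M. Li and M. A. Erdogdu, "Riemannian Langevin algorithm for solving semidefinite programs," arXiv:2010.11176.

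[10] W. Jiang, P. Hou and Z. Li, "Quantitative Gaussian limits of periodic O(N) models at and below the critical temperature," arXiv:2611.14570, section 7.5.

[11] A. Galanis, A. Kalavasis and A. V. Kandiros, "On sampling from Ising models with spectral constraints," RANDOM (2024).

[12] J. Villain, R. Bidaux, J.-P. Carton and R. Conte, J. Physique **41**, 1263 (1980); C. L. Henley, Phys. Rev. Lett. **62**, 2056 (1989).

[13] J. Briët, F. M. de Oliveira Filho and F. Vallentin, "The positive semidefinite Grothendieck problem with rank constraint," ICALP (2010).

[14] A. Dembo, T. M. Cover and J. A. Thomas, IEEE Trans. Inform. Theory **37**, 1501 (1991).

[15] B. Maurey, Geom. Funct. Anal. **1**, 188 (1991).

[16] M. Sipser and D. A. Spielman, IEEE Trans. Inform. Theory **42**, 1710 (1996); M. B. Hastings, Phys. Rev. A **76**, 032315 (2007).

[17] J. Friedman, Mem. Amer. Math. Soc. **195**, no. 910 (2008).

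[18] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups* (Cambridge, 2019), Theorem 5.17.

[19] P. Berman and M. Karpinski, "On some tighter inapproximability results," ICALP (1999).

[20] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed. (Cambridge, 1944), chapter XV.
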